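# Three Dimensions of Active Statistical Inference: Large-Budget Minimax Intervals for Uniform, Label-Free and Adaptive Labeling

Claude

*Autonomous unpublished manuscript*

## Abstract

Active statistical inference tries to spend labels where a predictor is unreliable, but that region is not known in advance. We determine how much can be gained by searching for it, with and without labels. We consider the mean of a binary label, any family of candidate error regions of finite VC dimension, and intervals that must have finite-sample coverage whatever the labels are. For budgets $n$ above a threshold depending on the family, we find the minimax expected length, in the worst case over unlabeled pools, up to universal constants.

If the errors coincide with a candidate region except with probability $\nu$, the length at level $1-e^{-L}$, for $\log 10\le L\le n$, has order $\sqrt{\nu L/n}+(\sqrt{\kappa L}+L)/n$. The number $\kappa$ is the VC dimension for uniform sampling, a *block rank* for designs chosen without labels, and a *star rank* for adaptive designs. We also determine the three lengths when the labels are arbitrary inside an unknown small region and correctly predicted outside it. As a consequence, noiseless active learning of a VC class with infinite star number has worst-case error of order (star rank)$/n$ at large budgets.

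## 1 Introduction

Machine learning predictions reduce the number of labels needed for a valid confidence interval. Prediction-powered inference (PPI) [1] corrects the predictions with a uniform labeled sample. Active Statistical Inference (ASI) [19] concentrates that sample where the model is uncertain. Mohanty and Khanna [15] observe that reliability varies between regions, and that a model can be confident where it is wrong. Their AdaStrat-ASI scouts given strata without labels and then divides the budget among them.

That analysis compares two designs on a fixed partition. It leaves open which regions should become strata, when they can be found without labels, and how far any such method is from the best possible one.

*Given only a family of regions where the predictor might fail, how short can a valid interval be, and how much of the gain requires looking at labels?*

We answer this question for binary labels and every family of finite VC dimension, in the worst case over pools and for all sufficiently large budgets. Our contributions are as follows.

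- **Method.** We give scouting procedures that construct their own strata. The adaptive ones use two or three rounds of labeling (Section 4).
- **Validity.** Their intervals have finite-sample coverage even if the family of regions is wrong (Proposition 5.2).
- **Efficiency under systematic errors.** When the errors nearly coincide with a candidate region, the optimal lengths for uniform, label-free and adaptive labeling obey one formula with three different dimensions (Theorem 5.5). The bounds match up to universal constants.
- **Efficiency under regional noise.** When errors are arbitrary inside a small unknown region, we determine the loss of each protocol relative to an oracle that knows the region (Theorem 5.6).
- **Active learning.** For noiseless labels and infinite star number, the star rank gives the large-budget minimax learning error up to universal constants (Corollary 5.7). The bounds of Hanneke and Yang [9] in this regime differ by a factor of the VC dimension and a logarithm.

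**Technical Overview.** Each dimension is the largest size of a pattern in which labels can be hidden from the corresponding protocol. This gives the lower bounds. The main work is to show that these patterns are the only obstructions. If large block patterns are absent, a fractional matching argument confines the excess local complexity to one small stratum, computable without labels. If large star patterns are absent, few tuples of points fit inside a common small error region. A handful of observed errors then identifies a small stratum containing almost all the remaining ones. In both cases, oversampling the small stratum makes its contribution negligible.

## 2 Related Works

**ML-enabled Inference.** Stratified PPI [7], AdaStrat-ASI [15] and OPAL [14] optimize the allocation for particular estimators. Pro-Active Inference [17] updates the predictor and the sampling rule as labels arrive. We compare entire labeling protocols, and our lower bounds allow arbitrary estimators. Our final interval is a standard stratified prediction-powered one.

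**Stratified Sampling and Adaptivity.** Carpentier and Munos [5] bound the cost of learning the Neyman allocation on a given partition. Heinrich [11] separates adaptive from non-adaptive mean estimation on mixed-norm balls. Our candidate regions may overlap arbitrarily and may be infinite in number.

**Region-based Active Learning.** Hanneke and Yang [9] introduced the star number; its centered version is studied in [8]. When it is infinite, their lower and upper bounds for noiseless learning to error $\varepsilon$ have orders $d+1/\varepsilon$ and $(d/\varepsilon)\log(1/\varepsilon)$, where $d$ is the VC dimension. Yan and Zhang [18] use queries to estimate a fairness functional of an unknown member of a known class. To our knowledge, the characterizations by block rank and star rank are new.

**Combinatorial Tools.** Our star patterns are a variant of the patterns that define dp-rank in model theory [16]. Our blocks are strongly shattered sets [3]. We use the counting argument behind Erdős's theorem on complete multipartite hypergraphs [6], and a leave-one-out step like the one used for the inference dimension [12]. The passive learner comes from [10, 13].

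## 3 Preliminaries

**Problem Setup.** The unlabeled pool is a known, finitely supported distribution $P$ on a set $\mathcal X$. Each label requested at $x$ is an independent Bernoulli$(\eta(x))$ variable, where $\eta:\mathcal X\to[0,1]$ is unknown. The target is $\theta^*=\mathbb E[Y]=\mathbb E_P[\eta(X)]$, and the budget is $n$. We consider three protocols.

- *Uniform:* label $n$ independent draws from $P$.
- *Label-free:* choose any random multiset of expected size at most $n$ before seeing a label. This covers designs such as batch ASI and AdaStrat-ASI.
- *Adaptive:* request at most $n$ labels sequentially.

A procedure is *valid* if its interval contains $\theta^*$ with probability at least $1-\alpha$ for every $\eta$. We write $L=\log(1/\alpha)$.

**Regions and Model Performance.** We are given a predictor $f:\mathcal X\to\{0,1\}$ and a family $\mathcal A$ of candidate error regions. Let $\mathcal H$ consist of the labelings obtained by flipping $f$ on one member of $\mathcal A$. Put
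$$e(g,B)=\mathbb P(Y\ne g(X),\,X\in B),\qquad e(g)=e(g,\mathcal X).$$
We measure efficiency in two models.

- *Systematic errors*, $\mathcal S_\nu$: some $h\in\mathcal H$ has $e(h)\le\nu$.
- *Regional noise*, $\mathcal N_\rho$: $\eta=f$ outside some $A\in\mathcal A$ with $P(A)\le\rho$.

For each protocol and model $\mathcal M$, define
$$W(\mathcal M)=\sup_P\ \inf_{\text{valid procedures}}\ \sup_{\eta\in\mathcal M}\ \mathbb E[\text{length}].$$

**Three Dimensions.** Let $d$ be the VC dimension of $\mathcal A$, which is also that of $\mathcal H$.

A *$(k,m)$-block system* consists of disjoint $k$-point sets $B_1,\dots,B_m$ such that each $B_i$ is shattered by $2^k$ members of $\mathcal H$ that agree with one another on $\bigcup_{j\ne i}B_j$. The **block rank** $b$ is the largest $k\ge0$ for which such a system exists for every $m$.

A *$(k,m)$-star* about a labeling $h_0$ consists of disjoint $m$-point sets $X_1,\dots,X_k$ with the following property. For every choice of $x_i\in X_i$, some $h\in\mathcal H$ differs from $h_0$, within $\bigcup_iX_i$, exactly at $x_1,\dots,x_k$. The **star rank** $s$ is the largest $k\ge0$ for which such a star exists for every $m$, with any center. It counts the pockets of error that can be placed independently among arbitrarily many locations.

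Let $s_f$ be the star rank when the center must be $f$. Let $M_f\le\infty$ be the supremum of the $m$ for which a $(1,m)$-star about $f$ exists. This is the star number centered at $f$.

Set aside one point of each $X_i$. Choosing that point flips nothing in the rest of its group. Taking one remaining point from each group then forms a block, so
$$s_f\le s\le b\le d.$$
The same device shows that $s\ge1$ exactly when the star number of [9] is infinite.

Both patterns survive when $m$ is decreased. We can therefore fix $m\ge2$ for which there is no $(b+1,m)$-block system, no $(s+1,m)$-star, and no $(s_f+1,m)$-star about $f$.

## 4 Main Algorithm

Put $q=\lfloor n/5\rfloor$ and $\lambda=C_0d\log q/q$, with the universal constant $C_0$ of Fact A.1. A *batch from $B$* consists of $q$ fresh labeled draws from $P(\cdot\mid B)$, and is skipped if $P(B)=0$. We write $\mathrm{Learn}(\mathcal C,B)$ for the passive learner of Lemma A.2, run with the class $\mathcal C$ on a batch from $B$. Every procedure below uses at most five batches.

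### 4.1 Scouting Stage

**Without labels.** Call a set of $b+1$ pool points *fragile* if it is shattered by members of $\mathcal H$, any two of which disagree on mass at most $8\lambda$. Give the fragile sets weights $w_B\ge0$ of maximum total, subject to
$$\sum_{B\ni x}w_B\le P(x)\quad\text{for every pool point }x.$$
The stratum $E$ consists of the pool points where equality holds.

**With labels.** Take an integer $k\ge0$ and a family $\mathcal D$ of sets of mass at most $\delta$. Put
$$t=k+1,\qquad \beta=2\,(t\,m^{t+1}\delta)^{1/(tm^t)}.$$
For a tuple $z$ of $j\le t$ points, let $p(z)$ be the probability that $z$, completed by $t-j$ independent draws from $P$, lies inside a single member of $\mathcal D$. Call $z$ *heavy* if $p(z)\ge\beta^{t-j}$, and *light* otherwise. A finite set $S$ of observed errors defines the stratum
$$G(S)=\{x:(z,x)\text{ is heavy for some light tuple }z\text{ of length at most }k\text{ with entries in }S\}.$$
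The empty tuple is allowed.

### 4.2 Attacking Stage

This stage produces a predictor $g$ and a set $U$.

**Systematic errors.** Take $U=\emptyset$. Let $h_0$ minimize the empirical error over $\mathcal H$ on a uniform batch, and put $\mathcal C=\{h\in\mathcal H:P(h\ne h_0)\le4\lambda\}$.

- *Uniform.* Take $g=\mathrm{Learn}(\mathcal H,\mathcal X)$.
- *Label-free.* Take $g=\mathrm{Learn}(\mathcal H,E)$ on $E$ and $g=\mathrm{Learn}(\mathcal C,E^c)$ elsewhere. No sampling location depends on a label.
- *Adaptive.* Let $S$ be the points of a second uniform batch at which $h_0$ errs. Form $G=G(S)$ with $k=s$, $\delta=4\lambda$ and $\mathcal D=\{\{h\ne h_0\}:h\in\mathcal C\}$. Take $g=\mathrm{Learn}(\mathcal H,G)$ on $G$ and $g=h_0$ elsewhere.

**Regional noise.** Take $g=f$. The *hull* of a batch is a member of $\mathcal A$ of least mass containing all batch points at which $f$ errs, or $\mathcal X$ if there is no such member.

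- *Uniform.* Take $U=\emptyset$.
- *Label-free.* Let $U$ be the union of all members of $\mathcal A$ of mass at most $\rho$.
- *Adaptive.* Let $A_1$ be the hull of a uniform batch. Let $S$ be the points outside $A_1$ at which $f$ errs in a second uniform batch. Form $G=G(S)$ with $k=s_f$, $\delta=\sqrt\lambda$ and $\mathcal D=\{A\in\mathcal A:P(A)\le\delta\}$. Let $A_2$ be the hull of a batch from $G$, and take $U=A_1\cup A_2$.

No procedure needs to know $\nu$. Only the label-free procedure for regional noise needs $\rho$.

### 4.3 Final Estimation

Draw a batch from each stratum $B\in\{U,U^c\}$. Let $\bar\Delta_B$ be its average of $Y-g(X)$, and let $\hat e_B$ be its fraction of errors of $g$. With $L'=\log(6/\alpha)$, report
$$\mathbb E_P[g(X)]+\sum_BP(B)\bar\Delta_B\ \pm\ \sum_BP(B)\left(\sqrt{\frac{2\hat e_BL'}{q}}+\frac{3L'}q\right).\tag{1}$$
Uniform batches can all be requested at the start. The adaptive procedures therefore need two rounds for systematic errors and three for regional noise.

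## 5 Theoretical Analysis

The symbols $\lesssim$ and $\asymp$ hide universal constants only. All proofs are in Appendix A.

**Assumption 5.1.** The family $\mathcal A$ has finite VC dimension $d$. It contains $\emptyset$ and some set other than $\emptyset$ and $\mathcal X$. The level satisfies $\log10\le L\le n$. The budget satisfies $n\ge n_0$, a threshold depending only on $d$ and $m$.

**Proposition 5.2 (Validity).** *For every $\eta$ and every $q\ge1$, interval (1) has coverage at least $1-\alpha$. If $\alpha\le0.1$, then*
$$\mathbb E[\text{length}]\lesssim\sqrt{\frac{L\,\mathbb E[V]}n}+\frac Ln,\qquad V=P(U)\,e(g,U)+e(g,U^c).$$

The next two lemmas say that scouting succeeds whenever the corresponding pattern is absent.

**Lemma 5.3 (Label-free scouting).** *The stratum $E$ meets every fragile set, and $P(E)\le8(b+1)m^22^{b+1}\lambda$.*

**Lemma 5.4 (Labeled scouting).** *Suppose the sets in $\mathcal D$ have mass at most $\delta$, and their indicators admit no $(k+1,m)$-star about the zero labeling.*

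1. *For every finite $S$, $P(G(S))\le\beta(|S|+1)^k$.*
2. *Let $\mathcal E$ be an event about $(X,Y)$ that implies $X\in D$, for a fixed $D\in\mathcal D$. Suppose $S$ contains all points of a uniform batch at which $\mathcal E$ holds. Then a fresh example satisfies both $\mathcal E$ and $X\notin G(S)$ with probability at most $k/(q+1)$, averaged over the batch.*

**Theorem 5.5 (Systematic errors).** *Under Assumption 5.1, for every $\nu\in[0,1/2]$,*
$$W(\mathcal S_\nu)\asymp\sqrt{\frac{\nu L}n}+\frac{\sqrt{\kappa L}+L}n,\qquad
\kappa=\begin{cases}d&\text{uniform},\\ b&\text{label-free},\\ s&\text{adaptive}.\end{cases}$$

Thus a design with two strata is optimal among label-free designs, and two rounds are optimal among adaptive ones, in this minimax sense. The term $L/n$ is the cost of validity and remains even for a perfect predictor.

**Theorem 5.6 (Regional noise).** *Under Assumption 5.1, for every $\rho\in(0,1/2]$,*
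$$W(\mathcal N_\rho)\asymp\frac Ln+\begin{cases}\sqrt{\rho L/n}&\text{uniform},\\[2pt] \rho\sqrt{\min\{M_f,1/\rho\}\,L/n}&\text{label-free},\\[2pt] \rho\sqrt{L/n}+\sqrt{\min\{s_f,n\rho\}\,L}\,/\,n&\text{adaptive}.\end{cases}$$

An oracle that knows the noisy region can take it as $U$ and obtain length of order $\rho\sqrt{L/n}+L/n$. Label-free scouting multiplies the first term by $\sqrt{\min\{M_f,1/\rho\}}$. If $M_f=\infty$, its worst-case length has the same order as that of uniform sampling. Labeled scouting pays only an additive term, and reaches the oracle order once $n\rho^2\ge s_f$.

**Corollary 5.7 (Active learning).** *Let $\mathcal A$ and $n$ satisfy Assumption 5.1, and let the labels be $h(X)$ for an unknown $h\in\mathcal H$. The minimax error*
$$\sup_P\ \inf_{\text{learners }g}\ \sup_{h\in\mathcal H}\ \mathbb E\,P(g\ne h)$$
*is $\asymp b/n$ for label-free designs if $b\ge1$, and $\asymp s/n$ for adaptive designs if $s\ge1$.*

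This applies to every infinite VC class, by taking $f$ to be one of its members.

## 6 Examples

Let $K\ge2$, and let $u$ be an uncertainty score that takes every value in $[0,1]$ on each of $K$ fixed strata.

| Candidate error regions | $d$ | $b$ | $s$ | $M_f$ |
|---|---|---|---|---|
| Unions of the strata | $K$ | $0$ | $0$ | $K$ |
| $\{u>\tau_k\}$ in each stratum $k$ | $K$ | $K$ | $0$ | $K$ |
| Unions of at most $K$ intervals of $u$ | $2K$ | $\ge K$ | $\ge K$ | $\infty$ |

**Failing strata.** The first class is finite. Each nonempty block of a block system needs its own pair of hypotheses, so $b=0$. For systematic errors, label-free scouting removes the dependence on $K$.

**Stratum-specific thresholds.** Choose points with increasing scores in each stratum, and let $B_i$ contain the $i$th point of every stratum. This gives $b=K$. From a threshold labeling, at most two points per stratum can be flipped alone, so $s=0$. Here only adaptive labeling removes the dependence on $K$.

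**Confidently wrong pockets.** Any $K$ points can be isolated by $K$ intervals from a finite set with distinct scores, so $s_f\ge K$. For systematic errors the three protocols have the same order. For regional noise with fixed $\rho$ and large $n$, adaptive intervals are shorter than label-free ones by a factor of order $\rho^{-1/2}$.

## 7 Conclusion

**Limitations and Discussion.** The results concern binary labels and the worst pool; a particular pool may be easier. In Theorem 5.5 the protocols differ only when $\nu$ is small compared with $d/n$, whereas Theorem 5.6 separates them in the $n^{-1/2}$ term. We do not claim computational efficiency.

Our adaptive proofs need a very large $n_0$, at least exponential in $m^{s+1}$. Some threshold is unavoidable, because unions of $K\gg n$ strata have $s=0$ and still leave most labels undetermined. A characterization for every budget remains open.

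Within these limits, the value of scouting is determined by the combinatorics of the error regions. For systematic errors, label-free design reduces the VC dimension to the block rank, and one round of feedback reduces it to the star rank.

## References

[1] A. Angelopoulos, S. Bates, C. Fannjiang, M. Jordan, and T. Zrnic. Prediction-powered inference. *Science*, 382, 2023.

[2] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 36, 1989.

[3] B. Bollobás and A. Radcliffe. Defect Sauer results. *J. Combin. Theory A*, 72, 1995.

[4] S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 2005.

[5] A. Carpentier and R. Munos. Minimax number of strata for online stratified sampling given noisy samples. arXiv:1205.4095, 2012.

[6] P. Erdős. On extremal problems of graphs and generalized graphs. *Israel J. Math.*, 2, 1964.

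[7] A. Fisch, J. Maynez, R. Hofer, B. Dhingra, A. Globerson, and W. Cohen. Stratified prediction-powered inference for effective hybrid evaluation of language models. *NeurIPS*, 2024.

[8] S. Hanneke. The star number and eluder dimension: elementary observations about the dimensions of disagreement. *COLT*, 2024.

[9] S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 16, 2015.

[10] D. Haussler, N. Littlestone, and M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115, 1994.

[11] S. Heinrich. Randomized complexity of mean computation and the adaption problem. arXiv:2401.14100, 2024.

[12] D. Kane, S. Lovett, S. Moran, and J. Zhang. Active classification with comparison queries. *FOCS*, 2017.

[13] P. Long. The complexity of learning according to two models of a drifting environment. *Machine Learning*, 37, 1999.

[14] V. Ma and E. Candès. Optimized labeling resource allocation for prediction-assisted inference via OPAL. arXiv:2606.03211, 2026.

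[15] P. Mohanty and R. Khanna. Adaptive stratified active statistical inference. *ICML Workshop on Decision-Making from Offline Datasets to Online Adaptation*, 2026.

[16] P. Simon. *A Guide to NIP Theories*. Cambridge University Press, 2015.

[17] S. Wu, Y. Nair, A. Maechler, and E. Candès. Pro-active inference. arXiv:2610.34681, 2026.

[18] T. Yan and C. Zhang. Active fairness auditing. *ICML*, 2022.

[19] T. Zrnic and E. Candès. Active statistical inference. *ICML*, 2024.

# Appendix

## A Proofs

### A.1 Passive learning tools

**Fact A.1 ([2, 4]).** There is a universal $C_0\ge2$ with the following property. For $q\ge3$ independent examples from any distribution, each statement below holds with probability at least $1-1/q$.

- (a) An empirical error minimizer over a class of VC dimension at most $d$ has error at most twice the best error in the class, plus $\lambda$.
- (b) In a fixed class of events of VC dimension at most $d$, every event containing no example has probability at most $\lambda$.

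Note that $\lambda\ge(d+1)/q$.

The next lemma follows the one-inclusion arguments of [10, 13]. We include a proof to fix the form we need.

**Lemma A.2.** *If $\mathcal C$ has VC dimension at most $v$ on the pool points of $B$, there is a learner $g=\mathrm{Learn}(\mathcal C,B)$ with*
$$\mathbb E\,e(g,B)\le10\min_{h\in\mathcal C}e(h,B)+10P(B)(v+1)/q.$$

*Proof.* By conditioning on $B$, assume $P(B)=1$. Put the $q$ training points and a test point in random order. For $y\in\{0,1\}^{q+1}$, let $r(y)$ be its Hamming distance from the projection of $\mathcal C$ on these points.

The set $\{y:r(y)\le r\}$ has VC dimension at most $5(v+r)$. This is clear if $v+r=0$. Otherwise, shattering $N>5(v+r)$ coordinates would give, by Sauer's lemma,
$$2^N\le\binom N{\le v}\binom N{\le r}\le\binom{2N}{\le v+r}\le\Big(\frac{2eN}{v+r}\Big)^{v+r}.$$
This is impossible, since $2^x>2ex$ for $x\ge5$.

By [10], a subset of the cube of VC dimension at most $N$ spans at most $N$ edges per vertex. Take any vertex set $T$, and let $T_r$ be its vertices with $r(y)=r$. Every edge of $T$ lies in some $T_r\cup T_{r+1}$. Hence $T$ spans at most
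$$\sum_{r\ge0}5(v+r+1)(|T_r|+|T_{r+1}|)\le\sum_{y\in T}10(v+r(y)+1)$$
edges. By Hall's theorem, each edge of the cube can be assigned to one of its endpoints so that $y$ receives at most $10(v+r(y)+1)$ edges.

Fix such an assignment as a function of the ordered unlabeled points. The training labels determine an edge. Predict according to the endpoint to which that edge is not assigned. The test position is uniform given the ordered labeled sample, so the error probability is at most $10(v+1+\mathbb E\,r(y))/(q+1)$. Finally, $\mathbb E\,r(y)\le(q+1)\min_{h\in\mathcal C}e(h)$. □

### A.2 Validity and scouting

**Proof of Proposition 5.2.** Condition on $g$ and $U$. Fix a stratum $B$ of positive mass and put $p=e(g,B)/P(B)$. On this stratum, $Y-g(X)$ lies in $[-1,1]$ and has variance at most $p$. By Bernstein's inequality, except with probability $2e^{-L'}$,
$$|\bar\Delta_B-\mathbb E\bar\Delta_B|\le\sqrt{2pL'/q}+2L'/(3q).$$
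By the Chernoff bound, $p-\hat e_B\le\sqrt{2pL'/q}$ except with probability $e^{-L'}$. That inequality implies $\sqrt p\le\sqrt{\hat e_B}+\sqrt{2L'/q}$.

Substituting, and taking a union bound over the two strata, proves coverage. The length bound follows from Jensen's inequality and $L'\le2L$. □

**Proof of Lemma 5.3.** A fragile set disjoint from $E$ could have its weight increased, so none exists. Put $t=b+1$ and $\Lambda=\sum_Bw_B$. Summing the tight constraints gives $P(E)\le t\Lambda$.

For each fragile $B$, fix $2^t$ hypotheses witnessing its fragility, and let $D_B$ be the set on which they are not unanimous. Then $B\subseteq D_B$ and $P(D_B)\le2^t\cdot8\lambda$.

Suppose $\Lambda>m^22^t\cdot8\lambda$. Draw $B_1,\dots,B_m$ independently with probabilities $w_B/\Lambda$. For $i\ne j$, the constraints give
$$\mathbb P(B_j\cap D_{B_i}\ne\emptyset\mid B_i)\le P(D_{B_i})/\Lambda<m^{-2}.$$
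So some outcome has $B_j\cap D_{B_i}=\emptyset$ for all $i\ne j$. Its blocks are disjoint, and the witnesses for each block agree on all the others. This is a $(b+1,m)$-block system, a contradiction. □

**Proof of Lemma 5.4.** *Step 1: the empty tuple is light.* Let $T$ be the set of $t$-tuples contained in a member of $\mathcal D$, and put $p_0=P^t(T)$. Draw $t$ groups of $m$ independent points. A transversal chooses one index from each group.

All $m^t$ transversals lie in $T$ with probability at least $p_0^{m^t}$. We prove this for arbitrary $T$ by induction on $t$, the case $t=1$ being immediate. Given the first $t-1$ groups, let $Q$ be the probability that one new point completes all their transversals to members of $T$. The desired probability is $\mathbb E\,Q^m\ge(\mathbb E\,Q)^m$. Apply the induction hypothesis to the sections $T_x$ and use Jensen's inequality:
$$\mathbb E\,Q\ge\mathbb E_x\big[P^{t-1}(T_x)^{m^{t-1}}\big]\ge p_0^{m^{t-1}}.$$

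Now fix, for each tuple in $T$, a member of $\mathcal D$ containing it, called its witness. A sampled point whose index is outside a transversal is independent of that transversal. It therefore lies in the witness with probability at most $\delta$. The probability that this happens for some transversal and some outside index is at most $tm^{t+1}\delta$.

If $p_0^{m^t}>tm^{t+1}\delta$, there is an outcome in which every transversal has a witness containing exactly its own indexed points. Since $m\ge2$, any two indices are separated by a transversal, so all the points are distinct. They form a forbidden $(t,m)$-star. Hence $p_0\le(tm^{t+1}\delta)^{1/m^t}<\beta^t$.

*Step 2: the stratum is small.* Let $z$ be light and of length $j\le k$. Since $\mathbb E\,p(z,X)=p(z)$, Markov's inequality gives
$$P\{x:(z,x)\text{ is heavy}\}\le p(z)/\beta^{t-j-1}<\beta.$$
There are at most $(|S|+1)^k$ tuples to consider. This proves part 1.

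*Step 3: few errors escape.* Let $x_1,\dots,x_t\in D$. The full tuple is heavy and the empty tuple is light. At the first heavy prefix we obtain
$$x_j\in G(\{x_1,\dots,x_{j-1}\}).\tag{2}$$

Take $q+1$ independent examples. Call one *exposed* if it satisfies $\mathcal E$ and its point lies outside the stratum built from the other examples satisfying $\mathcal E$. The map $S\mapsto G(S)$ is increasing, so (2) rules out $t$ exposed examples. By exchangeability, the last example is exposed with probability at most $k/(q+1)$. Enlarging $S$ can only reduce this probability. □

### A.3 Upper bounds

A binomial variable $Z$ satisfies $(\mathbb E Z^k)^{1/k}\le\mathbb EZ+k$ for $k\ge1$. So if $|S|$ is dominated by a binomial of mean at most $3q\lambda$, Lemma 5.4 gives
$$\mathbb E\,P(G(S))\le\beta\,(3C_0d\log q+k+1)^k.\tag{3}$$
For $\delta=4\lambda$ or $\delta=\sqrt\lambda$, and $k\le d$, the right side decays as a positive power of $q$, at a rate depending only on $d$ and $m$. Choose $n_0\ge\max\{15,d\}$ so that, for all $n\ge n_0$, each of the following is at most $1/(4C_0d\log q)$:

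- the right side of (3);
- the bound on $P(E)$ in Lemma 5.3;
- the number $1/q$.

In particular, each is at most $1/(d+1)$.

**Upper bounds in Theorem 5.5 and Corollary 5.7.** By Proposition 5.2, it suffices to show
$$\mathbb E\,e(g)\lesssim\nu+(\kappa+1)/q.\tag{4}$$
For uniform sampling this is Lemma A.2.

For the other protocols, fix $h^*\in\mathcal H$ with $e(h^*)\le\nu$. By Fact A.1(a), we may condition on an $h_0$ with $e(h_0)\le2\nu+\lambda$, at a cost of $1/q$ in (4). There are two cases.

- If $\nu\ge\lambda$, then $e(h_0)\le3\nu$.
- If $\nu<\lambda$, then $e(h_0)\le3\lambda$ and $P(h_0\ne h^*)\le4\lambda$, so $h^*\in\mathcal C$.

*Label-free.* In both cases $\mathcal C$ has a member with error at most $3\nu$. Any two of its members disagree on mass at most $8\lambda$. By Lemma 5.3, its VC dimension on the pool outside $E$ is at most $b$. Applying Lemma A.2 on both strata gives
$$\mathbb E\,e(g)\le40\nu+\frac{10(b+1)}q+\frac{10(d+1)P(E)}q.$$
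This proves (4).

*Adaptive.* Lemma A.2 gives
$$\mathbb E\,e(g)\le\mathbb E\,e(h_0,G^c)+10\nu+\frac{10(d+1)\,\mathbb E\,P(G)}q.$$
If $\nu\ge\lambda$, the right side is at most $23\nu$.

If $\nu<\lambda$, then (3) applies and the last term is at most $10/q$. The family $\mathcal D$ satisfies the hypothesis of Lemma 5.4, because $\mathcal H$ has no $(s+1,m)$-star about $h_0$. Apply part 2 with
$$\mathcal E=\{Y=h^*(X)\ne h_0(X)\},\qquad D=\{h^*\ne h_0\}.$$
Every error of $h_0$ either lies in $\mathcal E$ or is an error of $h^*$. Thus $\mathbb E\,e(h_0,G^c)\le\nu+s/q$, and (4) follows. □

**Upper bounds in Theorem 5.6.** Let $A$ be the true noisy region. We bound $V$ in Proposition 5.2. For uniform sampling, $V=e(f)\le\rho$.

*Label-free.* Among the regions of mass at most $\rho$, take a minimal subfamily covering the pool points of $U$. Each of its members has a pool point in no other member. These points form a star about $f$, so there are at most $M_f$ members, as in [9]. Hence $P(U)\le\min\{1,M_f\rho\}$. Since $A\subseteq U$, we get $V\le\rho\min\{1,M_f\rho\}$.

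*Adaptive.* Both hulls have mass at most $\rho$, so $P(U)e(f,U)\le2\rho^2$. Put $R=e(f,U^c)$, and note that $R\le\rho$.

The events $\{Y\ne f(X),\,X\notin A'\}$, for $A'\in\mathcal A$, have VC dimension at most $d$. By Fact A.1(b), $e(f,A_1^c)\le\lambda$ with probability at least $1-1/q$. So $\mathbb ER\le2\lambda$, which is at most $2\rho^2$ if $\rho\ge\sqrt\lambda$.

Suppose $\rho<\sqrt\lambda$, so that $A\in\mathcal D$. We have
$$R\le e(f,A_1^c\cap G^c)+e(f,G\setminus A_2).$$
Given $A_1$, apply Lemma 5.4 with $\mathcal E=\{Y\ne f(X),\,X\in A\setminus A_1\}$. The first term then has expectation at most $s_f/q$.

By Fact A.1(b) for $P(\cdot\mid G)$, the second term has expectation at most $2\lambda\,\mathbb E\,P(G)$. When $e(f,A_1^c)\le\lambda$, bound (3) applies. The choice of $n_0$ therefore gives $\mathbb E\,P(G)\le1/(2C_0d\log q)$, and the second term contributes at most $1/q$.

In both cases $\mathbb EV\le4\rho^2+\min\{\rho,(s_f+1)/q\}$, as required. □

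### A.4 Lower bounds

**Lemma A.3.** *Let $\alpha\le0.1$ and $u<v$. Suppose $\theta^*\le u$ under a prior $\pi_0$ and $\theta^*\ge v$ under a prior $\pi_1$, each with probability at least $1-\alpha^2$. If the laws of a valid procedure's observations satisfy $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le L/10$, its expected length under $\pi_0$ is at least $0.4(v-u)$. The same holds with the direction reversed.*

*Proof.* Let $F$ be the event that the upper endpoint is below $v$. Then $\mathbb P_1(F)\le\alpha+\alpha^2\le1.1\alpha$. By data processing,
$$\mathbb P_0(F)\le\frac{L/10+\log2}{L-\log1.1}<0.42.$$
Under $\mathbb P_0$, the lower endpoint exceeds $u$ with probability at most $0.11$. So the interval contains $[u,v]$ with probability at least $0.47$. □

**One noisy point.** Let a pool point have mass $w$, with $\eta$ equal to $p$ or $1-p$ there, where $p\le1/2$. Suppose it receives at most $n'$ labels in expectation under $\eta$, with $n'\ge L$. Then a valid procedure satisfies
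$$\mathbb E[\text{length}]\gtrsim w\big(\sqrt{pL/n'}+L/n'\big).\tag{5}$$
To see this, replace $p$ by $p+\Delta$, where $\Delta=(\sqrt{pL/n'}+L/n')/100$. The divergence per label is at most
$$\frac{\Delta^2}{(p+\Delta)(1-p-\Delta)}\le\frac{2.1\,\Delta^2}{p+\Delta}\le\frac{L}{10n'}.$$
The chain rule and Lemma A.3 give (5).

**Hidden bits.** For $1\le k\le n$, put $r=\lceil2000n/k\rceil$ and $w=1/(kr)$. Then $w\asymp1/n$ and $w\le1/(2000n)$. For each protocol we construct labelings in $\mathcal H$ in which $k$ points of mass $w$ carry arbitrary labels $\xi_1,\dots,\xi_k$, and
$$\theta^*=\text{constant}+w\sum_i\xi_i.$$
When the $\xi_i$ are independent fair bits, the expected number of these points that get labeled will be at most $k/500$.

*Uniform, $k=d-1$.* Take $d$ shattered points. Give $k$ of them mass $w$, and give the last one the remaining mass and a fixed label. The expected number labeled is at most $nkw\le k/2000$.

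*Label-free, $k=b$.* Let $P$ be uniform on a $(k,r)$-block system. Some block receives at most $n/r\le k/2000$ labels in expectation. Use the $2^k$ witnesses for that block.

*Adaptive, $k\le s$.* Take a $(k,2r+1)$-star about some $h_0$. In each group keep $r$ points on which $h_0$ is constant, and let $P$ be uniform on the kept points. Independently in each group, choose a hidden point uniformly and give it the label $\xi_i$. All other pool points follow $h_0$. This labeling lies in $\mathcal H$, since a group that needs no flip can use a discarded point. The constant in $\theta^*$ does not depend on the hidden locations.

We may tell the procedure whenever it finds a hidden point. Until then, that point is uniform among the unlabeled points of its group. Each of the first $r/2$ distinct requests in a group therefore finds it with conditional probability at most $2/r$. At most $2n/r$ groups receive more requests than that. The expected number found is at most $4n/r\le k/500$.

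In all three constructions, a hidden bit that was not requested remains fair given the observations and the hidden locations. Any learner therefore has expected error at least
$$\frac w2\Big(k-\frac k{500}\Big)\gtrsim\frac kn.$$
This proves the lower bounds in Corollary 5.7.

For intervals, suppose $k\ge256L$ and put $a=4\sqrt{L/k}\le1/4$. Let the bits be independent, with mean $1/2$ under $\pi_0$ and mean $1/2+a$ under $\pi_1$. By Hoeffding's inequality, each except with probability $\alpha^2$,
$$\sum_i\xi_i\le\frac k2+\sqrt{kL}\ \text{ under }\pi_0,\qquad\sum_i\xi_i\ge\frac k2+3\sqrt{kL}\ \text{ under }\pi_1.$$
Append the hidden locations to the observations, which can only increase the divergence. Each newly revealed bit contributes $-\frac12\log(1-4a^2)\le3a^2$, and all other labels contribute nothing. The total is at most $3a^2k/500<L/10$. Lemma A.3 gives
$$\mathbb E_{\pi_0}[\text{length}]\gtrsim\sqrt{kL}/n.\tag{6}$$

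**Lower bound in Theorem 5.5.** Apply (5) to a one-point pool with $p=\nu$ and $n'=n$. This gives $\sqrt{\nu L/n}+L/n$ for every protocol. Bound (6) gives $\sqrt{\kappa L}/n$ unless $\kappa<256L+1$, in which case that term is already $\lesssim L/n$. Since $W$ is a supremum over pools, it is at least the average of these bounds. □

**Lower bound in Theorem 5.6.** A one-point pool with $\eta=f$ gives $L/n$ by (5).

Next take $A\in\mathcal A$ other than $\emptyset$ and $\mathcal X$. Put mass $\rho$ on a point of $A$, with $\eta=1/2$ there, and put the remaining mass on a point outside $A$. With $n'=n$, (5) gives $\rho\sqrt{L/n}$ for every protocol.

*Uniform.* On the same pool, take $n'=n\rho$. This gives $\sqrt{\rho L/n}$ if $n\rho\ge L$. Otherwise that term is at most $L/n$.

*Label-free.* Put $M=\min\{M_f,\lfloor1/\rho\rfloor\}$. If $M=1$, then $M_f=1$ and the bound is already proved. Otherwise take a $(1,M)$-star about $f$. Give $M-1$ of its points mass $\rho$ each, and give the last one the remaining mass.

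One of the first $M-1$ points receives at most $n'=n/(M-1)$ labels in expectation. Put $\eta=1/2$ there and $\eta=f$ elsewhere. If $n'\ge L$, (5) gives $\rho\sqrt{(M-1)L/n}$, which has the required order. If $n'<L$, then $\rho\le1/M<L/n$, and the required term is at most $\sqrt{\rho L/n}\le L/n$.

*Adaptive.* Put $k=\min\{s_f,\lfloor n\rho\rfloor\}$. If $k<256L$, the remaining term is $\lesssim L/n$. Otherwise use the hidden-bit construction with center $f$. Each of its error regions has mass at most $kw\le\rho$, so its labelings belong to $\mathcal N_\rho$. Bound (6) supplies the remaining term. □
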